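# Shannon Meets Besicovitch: Worst-Case Capacity Loss of Filter-Bank Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much capacity a bank of $M$ linear time-invariant filters and uniform samplers can lose, relative to optimal sampling at the same total rate $f_s$. The Gaussian channel is known at both ends, and the filters and sampling rates are optimized for it. When each sampler is limited to rate $f_s/M$, we determine the order of the worst-case relative loss as $M\to\infty$. It is $\Theta(M^{-1/3})$ if the samplers share a clock, and $\Theta((\log M)/M)$ if their clocks can be tuned separately. The upper bounds do not depend on the bandwidth, the number of bands, or the power. The matching lower bounds come from multiband channels shaped like a Fresnel zone plate and like the complement of a Besicovitch set. When only the total rate is limited, we show that the worst-case loss is still at least $M^{-3\log\log M}$ for large $M$. We do not have a matching upper bound in that case.

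## I. Introduction

A receiver that samples at total rate $f_s$ should ideally keep the set of frequencies of measure $f_s$ with the highest signal-to-noise ratio (SNR). A standard way to approach this ideal is to use $M$ filters, each followed by a converter running at rate $f_s/M$. Chen, Eldar and Goldsmith [1] found the capacity of this architecture and its optimal filters. They also observed that capacity can decrease when the sampling rate increases, because good frequencies may alias onto one another. A designer should therefore consider running the converters below their top speed. This raises two questions: (1) once the clocks are tuned to the channel, how much capacity can still be lost; (2) how does the answer depend on whether the converters share a clock?

### A. Related Work

The optimal equal-rate filter bank keeps the $M$ best frequencies in each aliased set [1, Theorem 5]. The capacity over a broad class of nonuniform linear samplers was found in [2]. It is attained by a filter bank with unequal rates, whose number of branches depends on the channel. For the corresponding estimation problem, Kipnis *et al.* [3] showed that equal-rate banks approach the optimum as $M\to\infty$ for each fixed spectrum. Sampling of multiband signals near the Landau rate [5] has been studied with periodic patterns [6] and with several clocks [7]. These works give neither a convergence rate that is uniform over channels nor a lower bound on the loss after the rates are optimized.

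Aliasing at a variable rate is related to the distribution of dilates of a set modulo one. Second-moment averaging over the dilation is a standard tool there [8], [9]. Bakshi *et al.* [10] recently used the arithmetic Kakeya sets of Green and Ruzsa [11] to force an overloaded bin in every dilate. Our Theorem 3 uses the same construction from [11] to force empty bins.

We borrow three further ingredients:

- the planar Besicovitch construction of Schoenberg and Keich [12], which shows that the logarithm in Córdoba's estimate [13] is sharp;
- dimension counting over Følner sets, as in [14];
- exponential drift analysis [15].

### B. Contribution

We consider three classes of banks, in increasing order of generality.

- **A common clock, with rate at most $f_s/M$.** This is the architecture of [1], with the freedom to slow down. The relative loss is at most $(2M)^{-1/3}$ on every channel. For large $M$, an explicit channel forces a loss of at least $M^{-1/3}/8$.
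- **Detuned clocks, each with rate at most $f_s/M$.** The worst-case loss has exact order $(\log M)/M$. It is enough to slow each clock by a fraction $O((\log M)/M)$.
- **Arbitrary rates with sum at most $f_s$.** For large $M$, the worst-case loss is at least $M^{-3\log\log M}$.

Thus, to guarantee a fraction $1-\varepsilon$ of the optimal capacity on every channel, the first class needs $\Theta(\varepsilon^{-3})$ branches and the second needs $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. All three lower bounds allow arbitrary filters and joint decoding of the branches. The last two also allow incommensurate clocks.

### C. Organization

Section II sets up the problem and states two basic capacity bounds. Sections III–V treat the three classes. Section VI transfers the results to minimum mean-squared error (MMSE) estimation. The proofs are in the appendices, and Table I lists the notation. Logarithms are natural unless a base is shown.

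**Table I. Summary of Notation**

| Symbol | Meaning |
|---|---|
| $H$, $\gamma$ | channel response, and SNR $\gamma=\lvert H\rvert^2$ |
| $S_i$, $u_i$ | filter and sampling rate of branch $i$ |
| $\lvert E\rvert$, $\#\Omega$ | Lebesgue measure, cardinality |
| $\mathrm e(x)$, $\hat g(\xi)$ | $\exp(2\pi\sqrt{-1}\,x)$, and $\int g(f)\mathrm e(-f\xi)\,df$ |
| $\mathcal A_u g(f)$ | aliased sum $\sum_{k\in\mathbb Z}g(f+ku)$ |
| $\varphi(D)$ | $\frac D2\log(1+P/D)$ |

## II. Preliminaries: Capacity Loss of a Filter Bank

### A. Capacity Definition

We use the model of [1]. A real input, confined to $(0,T]$ and of average power at most $P$, passes through a real channel $H$ that is known at both ends. White Gaussian noise of unit spectral density is added. Colored noise can be absorbed into the channel and the filters, as in [1, Appendix A]. Throughout, $\gamma=|H|^2$ is bounded, integrable and nonzero.

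Branch $i$ applies a real filter with response $S_i\in L^2(\mathbb R)$ and samples at the times $n/u_i\in(0,T]$. Delays are absorbed into $S_i$. The capacity of the bank is
$$
C=\limsup_{T\to\infty}\frac1T\sup I(\text{input};\text{all samples}),
$$
where the supremum is over input distributions.

For a frequency set $F$, the water-filling capacity is
$$
W(F)=\sup\Big\{\tfrac12\int_F\log(1+\gamma p)\,df:\ p\ge0,\ \int p\le P\Big\}.
$$
Our benchmark is
$$
C^\star=\sup_{|F|\le f_s}W(F).
$$
Under a decay condition on the channel, $C^\star$ is the capacity over all right-invertible time-preserving samplers of rate $f_s$ [2, Theorems 2–3]. Our proofs use only its definition.

### B. Sampling Mechanisms

The three classes of banks are:

1. *Common clock:* $u_1=\dots=u_M\le f_s/M$.
2. *Detuned clocks:* $u_i\le f_s/M$ for $1\le i\le M$.
3. *Arbitrary rates:* at most $M$ branches, with $\sum_i u_i\le f_s$.

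For each class, the worst-case relative loss is
$$
\Delta(M)=\sup_{H,P}\ \inf_{\text{rates, filters}}\Big(1-\frac{C}{C^\star}\Big).
$$
We denote the three losses by $\Delta_{\rm com}\ge\Delta_{\rm det}\ge\Delta_{\rm arb}$. By scaling, they do not depend on $f_s$. Unless stated otherwise we take $f_s=M$, so that the limit on each converter is $1$.

A *flat multiband channel* has $H=1_E$, where $E=-E$ is a finite union of bounded intervals. If $|E|=f_s$, then $C^\star=\varphi(f_s)$, which is also the capacity without sampling. We say that such a channel has *deficiency* $\varepsilon$ for a class if every bank in the class satisfies
$$
C\le\varphi\big((1-\varepsilon)f_s\big)\qquad\text{for every }P>0 .
$$
Letting $P\to\infty$ then gives $\Delta\ge\varepsilon$. Since $\varphi$ is concave and strictly increasing, the relative loss at any fixed value of $P/f_s$ is also at least a constant multiple of $\varepsilon$.

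### C. Two Basic Bounds

Call $F_1,\dots,F_M$ an *alias-free family* if these sets are disjoint, bounded and symmetric, and $\mathcal A_{u_i}1_{F_i}\le1$ almost everywhere for each $i$.

**Lemma 1.** *For an alias-free family, the filters $S_i=1_{F_i}$ give $C\ge W(\bigcup_iF_i)$.*

**Lemma 2.** *Let $H=1_E$, with $E$ bounded and symmetric. Suppose that $M_u$ branches run at rate $u$, where $u$ ranges over a finite set of positive reals. Then, for all filters,*
$$
C\le\varphi(D),\qquad D=\sum_u\int_0^u\min\{\mathcal A_u1_E,\,M_u\}\,df .
$$
*Moreover, $D\le\sum_i|E\bmod u_i|$.*

For commensurate rates and sufficiently regular filters, these bounds follow from the capacity formula in [1, Theorem 4]. Appendix A proves them without those restrictions. It also shows that our lower bounds on $\Delta$ persist if $H$ is required to be smooth.

Some freedom in the clock is essential. Let $E$ consist of $2K+1$ intervals of length $M/(2K+1)$, centered at the integers $-K,\dots,K$. If every $u_i=1$, then $D\le M^2/(2K+1)$. Hence, at the nominal rate, the worst-case loss is $1$ for every $M$.

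## III. A Bank with a Common Clock

### A. Main Results

**Theorem 1.**

*(a) For every $M\ge1$, $\Delta_{\rm com}(M)\le(2M)^{-1/3}$. In addition, $\Delta_{\rm com}(1)\le\sqrt3-1$.*

*(b) For all sufficiently large $M$, there is a flat multiband channel with $O(M)$ bands that has deficiency $M^{-1/3}/8$ for common-clock banks.*

In particular, one filter followed by one uniform sampler of suitable rate at most $f_s$ achieves more than a quarter of $C^\star$ on every channel.

### B. Approximate Analysis

The following heuristic explains the exponent; the proof is in Appendix B. For $g\in L^1$,
$$
\theta\mapsto u\,\mathcal A_ug(u\theta)\quad\text{has period }1\text{ and Fourier coefficients }\hat g(n/u).\tag{1}
$$
The imbalance among aliased sets is therefore governed by $\hat1_E$ at the multiples of $1/u$.

Slowing the clock by a fraction $\varepsilon$ gives up a fraction $\varepsilon$ of the samples. In return, it lets $1/u$ move through a window of length about $\varepsilon$. Since $\int|\hat1_E|^2=M$, a channel can keep $|\hat 1_E|$ at about $\sqrt{M/\varepsilon}$ across this window, but no higher. The resulting relative imbalance is $(\varepsilon M)^{-1/2}$. It equals $\varepsilon$ when $\varepsilon=M^{-1/3}$.

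### C. A Worst-Case Channel

A chirp spreads its Fourier energy evenly over a window. Accordingly, put
$$
\varepsilon=\tfrac18M^{-1/3},\qquad b=\frac{6\varepsilon}{5M},\qquad \psi(f)=\Big(1-\frac{\varepsilon}{10}\Big)f+\frac b2f^2,
$$
and define the zone plate
$$
E=\{f:\ |f|\le X,\ \cos2\pi\psi(|f|)>0\},\tag{2}
$$
with $X$ chosen so that $|E|=M$. This is the channel of Theorem 1(b). It occupies about half of its Nyquist band, so the lower bound does not rely on a very sparse spectrum.

## IV. A Bank with Detuned Clocks

### A. Main Results

**Theorem 2.** *For all sufficiently large $M$,*
$$
\frac{\log M}{120\,M}\ \le\ \Delta_{\rm det}(M)\ \le\ \frac{1400\log M}{M}.
$$
*The upper bound is achieved by an alias-free family whose rates are rational multiples of $f_s$ and satisfy*
$$
\Big(1-\frac{640\log M}{M}\Big)\frac{f_s}{M}\le u_i\le\frac{f_s}{M}.
$$
*The lower bound is the deficiency of a flat multiband channel.*

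We have not optimized the constants.

### B. Approximate Analysis

With many different clocks, a crowded aliased set does little harm, since other branches can take the excess. An empty aliased set still wastes samples.

Draw the frequency $k+x$, with $k\in\mathbb Z$, as the point $(k,x)$. An aliased set of rate $u$ then lies on a line of slope $u-1$. To waste samples at every rate in $[1-\eta,1]$, the channel must vanish on a thin tube in each of the corresponding directions. Tubes of length $M$ through a common point cover an area of about $M^2\eta$. A Besicovitch arrangement reduces this area by a factor $\log M$. We can afford to remove an area of about $M$, which suggests $\eta\approx(\log M)/M$.

### C. Proof Sketch

The converse makes this picture precise. For achievability, the clocks are chosen one at a time, in three steps.

1. *Queueing.* Each frequency submits its demand in $M$ small installments. Each branch serves the current backlog proportionally within every aliased set.
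2. *Choice of clock.* The backlog is kept thinly spread. A weighted Fourier estimate then shows that at least half of the available rates waste very few samples. Choosing randomly among them also keeps each individual queue short.
3. *Rounding.* Bipartite matching turns the fractional service into disjoint passbands.

The complete proof is in Appendix C.

## V. A Bank with Arbitrary Rates

The lower bounds above use the limit $u_i\le f_s/M$. The next one does not. It therefore applies to the variable-rate banks of [2], and to banks with fewer but faster converters.

**Theorem 3.** *For all sufficiently large $M$, there is a flat multiband channel that has deficiency $M^{-3\log\log M}$ for all banks with at most $M$ branches and total rate at most $f_s$.*

The proof is in Appendix D. Consequently, a number of branches that is polynomial in $\log(1/\varepsilon)$ cannot guarantee loss $\varepsilon$ on every channel as $\varepsilon\to0$.

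## VI. Connections between Capacity Loss and MMSE

Suppose that a bank samples, without noise, a real stationary Gaussian source with bounded integrable spectral density $\gamma$. Define the *recovered power* as the upper time average of the variance of the MMSE estimate formed from all samples. The benchmark for this problem is $\sup_{|F|\le f_s}\int_F\gamma$ [3].

**Corollary 1.** *The bounds on $\Delta$ in Theorems 1–3 also hold for the worst-case relative loss of recovered power.*

*Proof.* An alias-free family recovers the component of the source in $F=\bigcup F_i$, which has power $\int_F\gamma$. Appendices B and C prove (6) for general weights $w$. Apply this to $\gamma$ restricted to a nearly optimal bounded symmetric set.

For the converse, take $\gamma=1_E$. In the spectral domain, estimation is a projection $\Pi$ onto a subspace of $L^2(E)$. This subspace is orthogonal to the range of the operator $\Psi$ of Appendix A, so $\Pi\le1_E-\Psi$. By (4) and (5), the recovered power $\limsup T^{-1}\operatorname{tr}(\chi\Pi\chi)$ is at most $D$. Each of our converses is proved by bounding $D$. ∎

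## VII. Conclusions and Future Work

For $M$ converters each limited to rate $f_s/M$, the worst-case capacity loss has order $M^{-1/3}$ with a common clock and order $(\log M)/M$ with separately tuned clocks.

Three questions remain open:

- the leading constants in these two laws;
- the loss with a fixed number of distinct clocks, starting with two;
- whether $\Delta_{\rm arb}(M)$ decays faster than every power of $M$, which Theorem 3 does not exclude.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Finite-Time Capacity

We work in the frequency domain. Let $\chi$ be the orthogonal projection onto transforms of signals supported in $(0,T]$. The samples are inner products with the functions $\overline{S_i(f)}\,\mathrm e(-fn/u_i)$, for $n/u_i\in(0,T]$. Let $\Pi_T$ be the projection onto their span, and put $K=\chi\bar H\Pi_TH\chi$.

After whitening, the parallel-channel formula [4, Theorem 7.5.1] gives the maximum mutual information as
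$$
V(K)=V(\lambda)=\sup\Big\{\tfrac12\sum_j\log(1+\lambda_jp_j):\ p_j\ge0,\ \sum_jp_j\le PT\Big\},
$$
where $\lambda_j$ are the eigenvalues of $K$. This quantity is monotone in $K$. Moreover,
$$
\log(1+\lambda p)\le\log(1+\lambda'p)+\sqrt{|\lambda-\lambda'|p},
$$
so Cauchy–Schwarz yields
$$
V(\lambda)\le V(\lambda')+\tfrac12\Big(PT\sum_j|\lambda_j-\lambda_j'|\Big)^{1/2}.\tag{3}
$$

*Smoothing the channel.* By Mirsky's inequality, replacing $H$ by $H'$ moves the singular values of $\Pi_TH\chi$ by at most $\sqrt T\|H-H'\|_2$ in $\ell^2$. The function $\frac12\log(1+\sigma^2p)$ is $\frac12\sqrt p$-Lipschitz in $\sigma$. Hence $C$ changes by at most $\frac12\sqrt P\|H-H'\|_2$, uniformly over banks. The same bound holds for $C^\star$. Thus $\Delta$ is unchanged if we admit only smooth, compactly supported $H$.

### B. Proof of Lemma 1

Let $F=\bigcup F_i$ and $K_F=\chi\gamma1_F\chi$. The water-filling theorem for unsampled channels with bounded integrable SNR [4, Theorem 8.5.1] gives $\liminf V(K_F)/T\ge W(F)$.

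The functions $u_i^{-1/2}1_{F_i}(f)\mathrm e(-fn/u_i)$, over all $i$ and $n\in\mathbb Z$, form a Parseval frame for $L^2(F)$. The part of the frame operator with $n/u_i\in(0,T]$ is a positive contraction whose range lies in that of $\Pi_T$. It is therefore at most $\Pi_T$. Also $\Pi_T\le1_F$, so $K\le K_F$.

Writing $h_i\in L^2$ for the inverse transform of $H1_{F_i}$, we get
$$
\begin{aligned}
\operatorname{tr}(K_F-K)&\le\sum_i\frac1{u_i}\sum_{n/u_i\notin(0,T]}\int_0^T|h_i(n/u_i-t)|^2dt\\
&\le\sum_i\int|h_i(v)|^2\big(\min\{|v|,T\}+u_i^{-1}\big)\,dv=o(T),
\end{aligned}
$$
by dominated convergence. Since $K\le K_F$, this trace is the $\ell^1$ distance between the ordered eigenvalue sequences. Now apply (3). ∎

### C. Proof of Lemma 2

The bound $D\le\sum_i|E\bmod u_i|$ is immediate from the definition. To bound $C$, we construct a large space of signals whose samples all vanish. Fix $\delta>0$ and write $m_u=\mathcal A_u1_E$.

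*Step 1: Local null vectors.* The rates generate an additive group $\Gamma\cong\mathbb Z^d$. Let $B\subset\Gamma$ be the finite set of integer multiples of rates that have absolute value at most $\operatorname{diam}E$. Choose a box $\Omega\subset\Gamma$ so large that $\#(\Omega+B)\le(1+\delta)\#\Omega$.

For $x\in\mathbb R$, let $N_x\subset\mathbb C^\Omega$ consist of the vectors $v$ satisfying two conditions:

- $v_\omega=0$ whenever $x+\omega\notin E$;
- $\sum_{\omega\in\Omega\cap c}S_i(x+\omega)v_\omega=0$ for each branch $i$ and each coset $c$ of $u_i\mathbb Z$ in $\Gamma$.

For a given rate $u$ and coset $c$, these equations have rank at most $\min\{M_u,m\}$, where $m=\#((x+c)\cap E)$. They are vacuous unless $x+c$ meets $(x+\Omega)\cap E$. In that case all $m$ points lie in $x+\Omega+B$.

Define $\zeta=\sum_u\min\{M_u,m_u\}/m_u$ on $E$, and $\zeta=0$ elsewhere. Then $\int\zeta=D$, and
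$$
\dim N_x\ge\sum_{\omega\in\Omega}1_E(x+\omega)-\sum_{\omega\in\Omega+B}\zeta(x+\omega).
$$
Integrating over $x$ gives
$$
\frac1{\#\Omega}\int\dim N_x\,dx\ge|E|-(1+\delta)D.\tag{4}
$$

*Step 2: Averaging.* Define the isometry $J:L^2(\mathbb R)\to L^2(\mathbb R;\mathbb C^\Omega)$ by
$$
(Jg)_\omega(x)=(\#\Omega)^{-1/2}g(x+\omega).
$$
Let $Q$ act at each $x$ as the orthogonal projection onto $N_x$, which is measurable in $x$. Put $\Psi=J^*QJ$. Then $0\le\Psi\le1_E$.

Every $g$ in the range of $\Psi$ has the form $g(f)=\sum_\omega v_\omega(f-\omega)$ with $v(x)\in N_x$. Hence
$$
\mathcal A_{u_i}(S_ig)(f)=\sum_{k,\omega}S_i(f+ku_i)\,v_\omega(f+ku_i-\omega)=0 .
$$
Indeed, the terms with a given value of $x=f+ku_i-\omega$ form one of the equations defining $N_x$. By (1), all samples of $g$ vanish, so $\Pi_T\Psi=0$.

Set $A=1_E-\Psi$ and $Y=1_E\Pi_T1_E$. Then $YA=AY=Y$. Therefore $Y=A^kYA^k\le A^{2k}$ for every $k\ge1$.

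*Step 3: Traces.* Every power of $A$ is a finite sum
$$
Zg(f)=\sum_{\omega\in\Gamma}b_\omega(f)g(f+\omega),
$$
where each $b_\omega$ is bounded and has bounded support. Put $\tau(Z)=\int b_0$.

In the time domain, $Z$ has the continuous kernel $\sum_\omega\check b_\omega(t'-t)\mathrm e(-\omega t)$, where $\check b_\omega\in L^2$ is the inverse transform of $b_\omega$. Since $Z\ge0$, Mercer's theorem applies, and
$$
\operatorname{tr}(\chi Z\chi)=T\tau(Z)+O(1),\qquad\|(1-\chi)Z\chi\|_{\rm HS}^2=o(T).\tag{5}
$$
The first estimate comes from integrating the diagonal of the kernel. The second follows from $\int|\check b_\omega(v)|^2\min\{|v|,T\}\,dv=o(T)$.

The left side of (4) equals $\tau(\Psi)$, so $\tau(A)\le(1+\delta)D$. Since $0\le A\le 1$, (5) shows that $\tau(A^k)$ is nonnegative and nonincreasing in $k$. We can thus fix $Z=A^{2k}$ with $\tau(Z)-\tau(Z^2)\le\delta$. By (5), the eigenvalues $\lambda_j\in[0,1]$ of $\chi Z\chi$ satisfy
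$$
\sum_j\lambda_j\le(1+\delta)DT+O(1),\qquad\sum_j\lambda_j(1-\lambda_j)\le\delta T+o(T).
$$
Rounding each eigenvalue to the nearer of $0$ and $1$ changes the sequence by at most $2\delta T+o(T)$ in $\ell^1$. A sequence consisting of $n$ ones has $V=T\varphi(n/T)$. Since $K\le\chi Z\chi$, (3) gives
$$
C\le\varphi\big((1+\delta)D+2\delta\big)+\sqrt{P\delta/2}.
$$
Let $\delta\to0$. ∎

## Appendix B: Proof of Theorem 1

### A. Reduction to a Packing Problem

Since $\gamma$ is even and integrable, an optimal set for $C^\star$ can be chosen symmetric. Its water-filling allocation $p$ is bounded and even. Truncating this set gives a bounded symmetric $E$, with $|E|\le M$, for which $w=\frac12\log(1+\gamma p)1_E$ has integral arbitrarily close to $C^\star$. Also $W(F)\ge\int_Fw$ for every $F$.

By Lemma 1, a bound $\Delta\le\varepsilon$ therefore follows from this statement: for every bounded even $w\ge0$ supported on such a set $E$, there are admissible rates and an alias-free family with
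$$
\sum_i\int_{F_i}w\ \ge\ (1-\varepsilon)\int w.\tag{6}
$$

### B. Achievability

Let $F$ be bounded, with $\mu=|F|/M\le1$. Define
$$
Y_u(\theta)=\frac uM\mathcal A_u1_F(u\theta),\qquad \ell(u)=\int_0^1(Y_u-u)^+d\theta .
$$
Then $M\ell(u)=\int_0^u(\mathcal A_u1_F-M)^+df$. This is the measure discarded when at most $M$ points are kept in each aliased set.

By (1), $Y_u$ has mean $\mu$ and variance $\sigma^2(u)=M^{-2}\sum_{n\ne0}|\hat1_F(n/u)|^2$. The substitution $\xi=n/u$ and Plancherel's theorem give
$$
\int_0^1\sigma^2(u)\,du=\frac1{M^2}\int|\hat1_F(\xi)|^2\sum_{1\le n\le|\xi|}\frac n{\xi^2}\,d\xi\le\frac\mu M,\tag{7}
$$
because the inner sum is at most $1$.

Let $\varepsilon=(2M)^{-1/3}$. We claim that there is a distribution of $u$, independent of $F$, with $\mathbb E\,\ell(u)\le\varepsilon\mu$.

*Case $\varepsilon\le\frac12$.* For $u\in[1-\varepsilon,1]$, put $c(u)=u-1+2\varepsilon$. Then $Y_u-u\le Y_u-(1-2\varepsilon)\mu-c(u)$. The inequality $4c(z-c)^+\le z^2$ gives
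$$
4c(u)\ell(u)\le\sigma^2(u)+4\varepsilon^2\mu^2 .
$$
By (7), the right side integrates over $[1-\varepsilon,1]$ to at most $6\varepsilon^3\mu$, while $\int4c=6\varepsilon^2$. The density proportional to $c$ proves the claim.

*Case $\varepsilon>\frac12$.* Put $\rho=1-\varepsilon$. For $y\ge0$ we have $u\min\{y,u\}\ge2\rho uy-\rho^2y^2$. Substitute $y=Y_u(\theta)$, and integrate over $\theta$ and over $u\in[\rho,1]$. Using (7),
$$
\int_\rho^1u\,(\mu-\ell(u))\,du\ge\mu\Big[\rho(1-\rho^2)-\rho^2(1-\rho)-\frac{\rho^2}M\Big].
$$
The right side is at least $\rho\mu\int_\rho^1u\,du$ provided that $\varepsilon^2\ge2(1-\varepsilon)/M$. For $\varepsilon=(2M)^{-1/3}$, this condition reads $4\varepsilon(1-\varepsilon)\le1$, which always holds. The condition also holds for $M=1$ and $\varepsilon=\sqrt3-1$. The density proportional to $u$ proves the claim for these values.

Now draw $u$ from this distribution. In each aliased set, assign the point of $E$ with the $i$th largest weight $w$ to branch $i$, for $i\le M$. Break ties measurably on the classes $x\in(0,u/2)$, and use the reflected assignment on the opposite classes. This gives an alias-free family.

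For every $s>0$, the discarded part of $F=\{w>s\}$ has measure $M\ell(u)$, whose mean is at most $\varepsilon|F|$. Integrating over $s$ shows that (6) holds on average, and hence for some $u$. ∎

### C. Converse

Take $E$ as in (2), with $\varepsilon=M^{-1/3}/8$. We use the expansion
$$
1\{\cos2\pi z>0\}=\sum_kc_k\mathrm e(kz),\qquad c_0=\tfrac12,\quad c_k=\frac{\sin(\pi k/2)}{\pi k}.
$$
On $[0,2M]$ we have $\psi'=1+O(\varepsilon)$. The series therefore converges in $L^2$ after the substitution $z=\psi(f)$, and can be integrated termwise.

Let $n\in\{0,1,3\}$, $\alpha\in[1,(1-\varepsilon)^{-1}]$ and $X\le 2M$. For $k\ne n$ and large $M$, the function $k\psi'-n\alpha$ is monotone and has modulus at least $|k-n|/2$. Integration by parts gives
$$
\int_0^X\mathrm e\big(k\psi(f)-n\alpha f\big)\,df=O(1/|k-n|).
$$
These terms, weighted by $c_k$, contribute $O(1)$ in total. The case $n=0$ gives $|E|=X+O(1)$, so the required $X$ exists and equals $M+O(1)$.

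For $k=n\in\{1,3\}$, the phase is stationary at $f_0=(\alpha-1+\varepsilon/10)/b$. For large $M$, both $bf_0$ and $b(X-f_0)$ are at least $\varepsilon/20$. Extending the integral to the whole line therefore costs $O(1/\varepsilon)$, and the Fresnel integral gives
$$
\int_0^X\mathrm e\big(n(\psi(f)-\alpha f)\big)df=(nb)^{-1/2}\,\mathrm e\Big(\frac18-\frac{nbf_0^2}2\Big)+O(1/\varepsilon).
$$
Put $\vartheta=\pi bf_0^2-\pi/4$. Taking twice the real part accounts for the negative frequencies, and yields
$$
\hat1_E(\alpha)=\frac{2\cos\vartheta}{\pi\sqrt b}+O(1/\varepsilon),\qquad
\hat1_E(3\alpha)=\frac{2\sin3\vartheta}{3^{3/2}\pi\sqrt b}+O(1/\varepsilon).
$$

The two main terms are never small together. If $|\cos\vartheta|\le1/6$, then
$$
|\sin3\vartheta|=|\sin\vartheta|\,|4\cos^2\vartheta-1|\ge\frac{\sqrt{35}}6\cdot\frac89>\frac{3^{3/2}}6 .
$$
Thus one of the two transforms has modulus at least $1/(3\pi\sqrt b)-O(1/\varepsilon)$.

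For $u\in[1-\varepsilon,1]$, take $\alpha=1/u$, and form $Y_u$ and $\ell$ with $F=E$. The function $Y_u-1$ has mean zero, and its $L^1$ norm bounds each of its Fourier coefficients. Hence
$$
\ell(u)\ge\int_0^1(Y_u-1)^+d\theta=\frac12\int_0^1|Y_u-1|\,d\theta\ge\frac1{6\pi M\sqrt b}-O\Big(\frac1{\varepsilon M}\Big).
$$
The main term equals $\varepsilon\sqrt{1280/3}/(6\pi)>1.09\,\varepsilon$, and the error is $o(\varepsilon)$. So, for large $M$, the quantity in Lemma 2 satisfies $D=M(1-\ell(u))\le(1-\varepsilon)M$.

For $u<1-\varepsilon$, we have $D\le Mu\le(1-\varepsilon)M$ directly. Finally, $E$ has $O(M)$ bands because $\psi(X)=O(M)$. ∎

## Appendix C: Proof of Theorem 2

### A. Two Estimates for a Random Clock

Let $M$ be large, and put
$$
\Lambda=\log M\ge10,\qquad\rho=\frac{64\Lambda}M,\qquad\eta=10\rho<\frac12,\qquad I=[1-\eta,1].
$$

**Lemma 3.** *Let $q$ be a Borel function of bounded support with $0\le q\le\rho$. Let $L=\int q$, and let $u$ be uniform on $I$.*

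*(a) For every $f$, $\ \mathbb E\,\mathcal A_uq(f)\le3L+\frac12$.*

*(b) If $L\ge\Lambda$, then with probability at least $\frac12$,*
$$
\int_0^u\min\{\mathcal A_uq,1\}\,df\ge1-2\eta.\tag{8}
$$

*Proof.* (a) The terms $q(f+ku)$ with $|k|\le2/\eta$ contribute at most $5\rho/\eta=\frac12$. For $k>2/\eta$,
$$
\mathbb E\,q(f+ku)=\frac1{\eta k}\int_{kI}q(f+z)\,dz .
$$
Every $z$ that occurs here exceeds $1/\eta$. It lies in $kI$ for at most $1+2\eta z$ values of $k$, all at least $z$. Its total weight is thus at most $(1+2\eta z)/(\eta z)\le3$. Negative $k$ give the same bound for negative $z$.

(b) Put $\beta_n=\min\{|n|,1/\eta\}$ and
$$
\mathcal E(u)=\sum_{n\ne0}\beta_n|\hat q(n/u)|^2 .
$$
Substituting $\xi=n/u$ gives
$$
\mathbb E\,\mathcal E(u)=\frac1\eta\int|\hat q(\xi)|^2\sum_{(1-\eta)|\xi|\le n\le|\xi|}\frac{n\beta_n}{\xi^2}\,d\xi .
$$
The inner sum is at most $(1+\eta|\xi|)\min\{1,1/(\eta|\xi|)\}\le2$. Since $\|q\|_2^2\le\rho L$, we obtain $\mathbb E\,\mathcal E\le L/5$. So $\mathcal E(u)\le2L/5$ with probability at least $\frac12$.

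Fix such a $u$. Let $y(\theta)=u\mathcal A_uq(u\theta)$, which has mean $L$. Suppose that $\{\theta\in[0,1):y<1\}$ has measure greater than $\eta$, and choose a subset $B$ of measure exactly $\eta$. Using $|\hat1_B(n)|\le\eta$ for $|n|\le1/\eta$, and Parseval's identity for the other $n$,
$$
\sum_{n\ne0}\frac{|\hat1_B(n)|^2}{\beta_n}\le2\eta^2\Big(1+\log\frac1\eta\Big)+\eta^2\le2\Lambda\eta^2 .
$$
By (1) and Cauchy–Schwarz,
$$
(L-1)^2\eta^2\le\Big(\int_B(L-y)\,d\theta\Big)^2\le2\Lambda\eta^2\,\mathcal E(u)\le0.8\,L^2\eta^2 .
$$
This is impossible for $L\ge10$. Hence $\mathcal A_uq\ge1$ on at least a fraction $1-\eta$ of a period. The integral in (8) is then at least $u(1-\eta)\ge1-2\eta$. ∎

### B. Choosing the Clocks

Let $E$ and $w$ be as in (6). Start with the backlog $q_0=0$, and write $L_i=\int q_i$. For $i=1,\dots,M$, choose $u_i$ as follows.

- If $L_{i-1}<\Lambda$, choose it uniformly from $I$.
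- Otherwise, choose it uniformly among the rates in $I$ that satisfy (8) for $q_{i-1}$.

Then define the service $a_i$ and the new backlog $q_i$ by
$$
a_i=\frac{q_{i-1}}{\max\{1,\mathcal A_{u_i}q_{i-1}\}},\qquad
q_i=\min\Big\{\rho,\ q_{i-1}-a_i+\frac{1-2\eta}M1_E\Big\}.
$$
These functions are even and nonnegative. By construction,
$$
\mathcal A_{u_i}a_i\le1,\qquad\sum_ia_i\le1_E.\tag{9}
$$

*The total backlog is small.* Each step adds mass at most $1-2\eta$. If $L_{i-1}\ge\Lambda$, then (8) gives $\int a_i\ge1-2\eta$. Hence $L_i\le\Lambda+1$ for all $i$.

*Each queue rarely reaches its cap.* Fix $f\in E$ and put $z_i=Mq_i(f)\in[0,64\Lambda]$. By Lemma 3(b), the conditional density of $u_i$ given the past is at most twice the uniform density. By Lemma 3(a), the conditional mean of $\mathcal A_{u_i}q_{i-1}(f)$ is then at most $6\Lambda+7\le7\Lambda$. With conditional probability at least $\frac12$, this aliased sum is at most $14\Lambda$.

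Consequently, if $z_{i-1}\ge56\Lambda$, then $Ma_i(f)\ge4$ with conditional probability at least $\frac12$. In all cases $z_i\le z_{i-1}-Ma_i(f)+1$. Since $e^{1/4}(1+e^{-1})/2<0.9$,
$$
\mathbb E\,e^{z_i/4}\le0.9\,\mathbb E\,e^{z_{i-1}/4}+e^{14\Lambda+1/4}.
$$
By induction, $\mathbb E\,e^{z_i/4}\le10e^{14\Lambda+1/4}$. Markov's inequality gives
$$
\mathbb P(z_i>64\Lambda-1)\le17M^{-2}.
$$

*Almost all demand is served.* At step $i$, the cap discards at most $1/M$ at $f$, and only when $z_{i-1}>64\Lambda-1$. The total demand at $f$ is $1-2\eta$, and at most $\rho$ remains at the end. Hence, for every $f\in E$,
$$
\mathbb E\sum_ia_i(f)\ge1-2\eta-\rho-17M^{-2}\ge1-\frac{1345\Lambda}M .
$$
Multiplying by $w$ and integrating, we can fix a realization with
$$
\sum_i\int wa_i\ge\Big(1-\frac{1345\Lambda}M\Big)\int w.\tag{10}
$$

### C. Rounding to Alias-Free Filters

We first make the rates rational. Replace $u_i$ by a nearby rational $u\in I$, and replace $a_i$ by $a_i/\max\{1,\mathcal A_ua_i\}$. This preserves (9) and evenness, and it removes mass
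$$
\int_0^u(\mathcal A_ua_i-1)^+df .
$$
This expression is $1$-Lipschitz in $a_i\in L^1$. It is continuous in $u$ when $a_i$ is continuous with compact support, and therefore for every $a_i\in L^1$. It vanishes at $u=u_i$. Since $w$ is bounded, we may assume that all rates are rational and that (10) holds with $1400$ in place of $1345$.

The rates are now integer multiples of some $g>0$. For $x\in(0,g/2)$, form a finite bipartite graph. Its left vertices are the points of $(x+g\mathbb Z)\cap E$. Each such point $f$ is joined to the $M$ right vertices $(i,\,f\bmod u_i)$ by edges of weight $w(f)$.

By (9), the numbers $a_i(f)$ form a fractional matching. The bipartite matching polytope is integral, so some matching has at least the same weight. Choose the first maximum-weight matching in a fixed enumeration, which makes the choice measurable in $x$. Use the reflected matching at $-x$.

Let $F_i$ be the set of points matched to branch $i$. These sets form an alias-free family. Integrating over $x$ gives (6) with $\varepsilon=1400\Lambda/M$. The margin between $1345$ and $1400$ also absorbs the truncation in Appendix B-A. This proves the upper bound. ∎

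### D. Converse

Now put $m=\lfloor\frac12\log_2M\rfloor$ and $\eta=m/(80M)$. For $v\in[0,1]$ with binary digits $v_1,v_2,\dots$, define
$$
\kappa(v)=\sum_{j\ge1}\frac jm\,v_j2^{-j}\in[0,2/m].
$$
This is the construction of [12]. We need the following property: for each $s\in[0,1]$, the set $\{\kappa(v)-sv:v\in[0,1]\}$ is covered by at most $2^m$ intervals of total length $2/m$.

To check it, choose an integer $0\le J<m$ with $J/m\le s\le(J+1)/m$. In the sum $\sum_j(j/m-s)v_j2^{-j}$, the first $J$ terms take at most $2^J$ values. The remaining terms are nonnegative, and their sum is at most
$$
2^{-J}\sum_{l\ge1}\frac lm2^{-l}=\frac{2^{1-J}}m .
$$

For the rate $u=1-\eta v$, set $x(u)=4M\eta\,(\kappa(v)-v/2)$, which is $O(\log M)$. We will choose $E\subset[-M,M]$ disjoint from all the intervals
$$
x(u)+ku+[0,\eta],\qquad u\in[1-\eta,1],\ k\in\mathbb Z.\tag{11}
$$
For large $M$, only those with $|k|\le2M$ can meet $[-M,M]$. For such $k$,
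$$
x(u)+ku=k+4M\eta\,\big(\kappa(v)-s_kv\big),\qquad s_k=\frac12+\frac k{4M}\in[0,1].
$$
So, for each $k$, the intervals (11) are covered by finitely many intervals of total length at most
$$
\frac{8M\eta}m+2^m\eta=0.1+o(1).
$$

These covers and their reflections have total length at most $2(4M+1)(0.1+o(1))$, which is at most $M$ for large $M$. Remove them from $[-M,M]$. Truncate the remainder symmetrically to obtain a finite union of intervals $E$ with $|E|=M$.

For $u\in[1-\eta,1]$, the set $E\bmod u$ misses an interval of length $\eta$. For $u<1-\eta$, its measure is at most $u$. Thus $|E\bmod u|\le1-\eta$ for every $u\le1$, and $D\le(1-\eta)M$ for every detuned bank. By Lemma 2, the channel has deficiency $\eta$, which is at least $\log M/(120M)$ for large $M$. ∎

## Appendix D: Proof of Theorem 3

Here we normalize $f_s=1$. Let $m=\lceil2.05\log_2M\rceil$, and let $N$ be the product of the first $m$ odd primes. The $m$th prime is $O(m\log m)$, and $2.05/\log2<2.96$. Hence
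$$
\log N\le(2.96+o(1))\log M\log\log M.\tag{12}
$$

For $u\in[1/(2M),1]$, put $a=\lfloor Nu\rfloor$. Following [11], put $x(u)=(a^2\bmod N)/N\in[0,1)$. We will choose $E\subset[-1,1]$ disjoint from all the intervals
$$
x(u)+ku+[0,1/N],\qquad u\in[1/(2M),1],\ k\in\mathbb Z .
$$
If such an interval meets $[-1,1]$, then $|k|\le6M$. It then lies within distance $(6M+1)/N$ of a point $j/N$, where $|j|<2N$ and $j\equiv a^2+ka\pmod N$.

For each prime $p$ dividing $N$, the number $4j+k^2\equiv(2a+k)^2$ is a square modulo $p$. For fixed $k$, the Chinese remainder theorem therefore confines $j$ to at most
$$
\prod_{p\mid N}\frac{p+1}2\le N(m+1)2^{-m}
$$
residue classes modulo $N$. Summing over $k$, the relevant intervals and their reflections are covered by finitely many intervals of total length $O(M^2m2^{-m})=o(1)$. For large $M$, their complement in $[-1,1]$ contains a symmetric finite union of intervals $E$ with $|E|=1$.

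Consider any bank with at most $M$ branches and $\sum_i u_i\le1$. A branch with $u_i\ge1/(2M)$ satisfies
$$
|E\bmod u_i|\le u_i-1/N\le(1-1/N)u_i .
$$
The remaining branches have total rate $R\le\frac12$. Therefore
$$
D\le R+\Big(1-\frac1N\Big)(1-R)\le1-\frac1{2N}.
$$
By (12), $1/(2N)\ge M^{-3\log\log M}$ for large $M$. Lemma 2 completes the proof. ∎

## References

[1] Y. Chen, Y. C. Eldar, and A. J. Goldsmith, "Shannon meets Nyquist: Capacity of sampled Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1109.5415.

[2] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "Channel capacity under sub-Nyquist nonuniform sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1204.6049.

[3] A. Kipnis, A. J. Goldsmith, Y. C. Eldar, and T. Weissman, "Distortion rate function of sub-Nyquist sampled Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 62, 2016. arXiv:1405.5329.

[4] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

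[5] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[6] C. Herley and P. W. Wong, "Minimum rate sampling and reconstruction of signals with arbitrary frequency support," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[7] M. Fleyer, A. Rosenthal, A. Linden, and M. Horowitz, "Multirate synchronous sampling of sparse multiband signals," arXiv:0806.0579, 2008.

[8] N. Alon and Y. Peres, "Uniform dilations," *Geom. Funct. Anal.*, vol. 2, 1992.

[9] S. V. Konyagin, I. Z. Ruzsa, and W. Schlag, "On uniformly distributed dilates of finite integer sequences," *J. Number Theory*, vol. 82, 2000.

[10] A. Bakshi, A. Conway, H. Komlós, W. Kuszmaul, and A. Westover, "Lower bounds for linear hashing via arithmetic Kakeya," arXiv:2608.24866, 2026.

[11] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108, 2017.

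[12] U. Keich, "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

[13] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[14] J. Cheeger and M. Gromov, "$L_2$-cohomology and group cohomology," *Topology*, vol. 25, 1986.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.
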